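# MWS: Multiscale Warp Smoothing Certifies Point Cloud Models against All Smooth Deformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify point cloud classifiers against general rotation, tapering and their compositions. The TPC certificates for these transformations (Chu, Li and Li, 2022) need a parameter grid and carry an error term of order $\sqrt N$ for $N$ points. We propose MWS, which smooths with a random multiscale warp followed by voxel rounding. For each $s>2$, one noise distribution that moves every point by at most $\sigma$ certifies **all** deformations of $C^s$ norm up to order $\sigma$. It needs one Monte Carlo estimate, and the radius does not depend on $N$. The threshold $2$ is sharp: for $s<2$, the radius of every smoothing scheme with this displacement bound tends to zero as $N$ grows. If the noise must also have small strain, the threshold is $5/2$, and for $1<s<5/2$ the optimal radius has order $\sigma N^{(2s-5)/6}$. We also give closed-form certificates, free of $N$, for the transformations that TPC handles by grids.

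## 1. Introduction

Point cloud models guide vehicles and robots, so their predictions should survive small changes in the pose and shape of an object. Randomized smoothing gives guarantees of this kind for arbitrary architectures. For transformations that do not compose additively, however, the guarantees can weaken as the cloud becomes denser.

The central example is the general rotation theorem of TPC (Chu et al., 2022, Section 4.3). It adds independent Gaussian jitter of scale $\sigma$ to the points of a cloud $x$. It then samples rotations on a grid with axis error $\epsilon$ and angle error $\delta$. All rotations of angle below $R$ are certified if the class probability bounds at every grid point satisfy

$$
\frac\sigma2\Big(\Phi^{-1}(p_A^{(j)})-\Phi^{-1}(p_B^{(j)})\Big)\ \ge\ \pi\sqrt{\frac{\delta^2}4+\frac{\epsilon^2R^2}8}\;\|x\|_2. \tag{1}
$$

Typically $\|x\|_2$ has order $\sqrt N$. One estimate therefore covers an angle of order $\sigma/\sqrt N$, and a fixed angle needs order $N^{3/2}$ grid points. The TPC theorems for tapering and its compositions have the same factor $\sqrt N$.

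In this paper, we remove that factor and replace the list of transformations by the infinite-dimensional class of all smooth deformations. Our **contributions** are as follows.

- We construct one smoothed classifier whose radius against all $C^s$ deformations, $s>2$, has the optimal order $\sigma$ for every $N$ (Theorem 1).
- We prove that no scheme with bounded displacement has a radius independent of $N$ when $s<2$, even with input-dependent noise (Theorem 5a).
- For noise with small strain, we determine the optimal order of the radius for every $s\in(1,3)$ other than $5/2$ (Theorems 2 and 5b).
- We give explicit single-estimate certificates for general rotation and for twist ∘ taper ∘ rotation (Theorems 3 and 4).

The gain comes from changing the noise: our smoothed classifier differs from that of TPC, although a typical point moves by the same order $\sigma$. The results are theoretical. The constants in Theorems 1 and 2 are large and unoptimized, and we make no claim about accuracy on benchmarks.

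### Related Work

**Certified Robustness against Semantic Transformations.** Gaussian smoothing has a tight $\ell_2$ certificate (Cohen et al., 2019), so its loss of $\sqrt N$ cannot be repaired using the class probabilities at one input. Additive noise in general suffers a similar loss against $\ell_\infty$ attacks (Yang et al., 2020; Blum et al., 2020). Fischer et al. (2020), Li et al. (2021) and Korzh et al. (2023) smooth in the parameters of composable transformations. GSmooth (Hao et al., 2022) absorbs part of an attack into parameter noise and leaves the residual to isotropic noise. Each of our layers performs a similar step, but passes the residual to a finer warp. Niazi et al. (2026) adapt the noise covariance to the local data geometry.

**Certified Robustness of Point Cloud Models.** Lorenz et al. (2021) verify fixed parametric families by relaxation. Schuchardt and Günnemann (2022) exploit known invariances of the model. 3DeformRS (Pérez et al., 2022) certifies the function $z\mapsto\mathbb E f(\phi(x,z+\epsilon))$ of the transformation parameter, and uses jitter for general vector fields. We know of no earlier certificate whose radius against all smooth deformations stays bounded below as $N$ grows.

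**Sources of the Techniques.** Shavgulidze (1988) constructed measures on diffeomorphism groups that are quasi-invariant under smoother diffeomorphisms. This is the closest precedent for Theorem 2. Passing an error to the next scale follows Moser (1966), and bounding derivatives of smoothed scores follows Salman et al. (2019) and Yang et al. (2020). Squared-cosine densities and Dirichlet eigenvalues were used for stable rounding and tilings by Kindler et al. (2008) and Alon and Klartag (2009). Our lower bound draws on the large-girth obstruction of Willett (2011), on involutions acting along coloured paths (see Elek and Monod, 2013), and on Smale's horseshoe.

## 2. Deformation Attacks on Point Cloud Models

A cloud is a list $x=(x_1,\dots,x_N)$ of points of $\mathbb R^3$. Normalized clouds lie in the unit ball. A base classifier is a Borel map from clouds to probability vectors $f(\cdot\,|x)$ on the labels. Maps and vector fields on $\mathbb R^3$ act on clouds pointwise. Derivatives are measured in operator norm.

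### 2.1 Smooth Deformations

For $1<s<3$ and $k=\lceil s\rceil-1$, the Hölder norm of $v:\mathbb R^3\to\mathbb R^3$ is

$$
\|v\|_s=\max\Big\{\|v\|_\infty,\dots,\|D^kv\|_\infty,\ \sup_{p\ne p'}\frac{\|D^kv(p)-D^kv(p')\|}{|p-p'|^{s-k}}\Big\}.
$$

The size of an attack that turns $x$ into $x'$ is

$$
d_s(x,x')=\inf\{\|v\|_s:\ x_i'=x_i+v(x_i)\text{ for all }i\}.
$$

The $C^3$ norm controls all these norms, so smoother attacks are covered too.

### 2.2 Threat Model and Certification Goal

A **smoothing scheme** assigns to each cloud $x$ a law $\mathcal S(x)$ for a noisy cloud $Y$. It defines the score $q(y|x)=\mathbb Ef(y|Y)$ and the classifier $g(x)=\arg\max_yq(y|x)$. We measure the noise in two ways.

- It has **displacement** at most $\sigma$ if almost surely $|Y_i-x_i|\le\sigma$ for all $i$.
- It has **strain** at most $\sigma$ if almost surely $|(Y_i-Y_k)-(x_i-x_k)|\le\sigma|x_i-x_k|$ for all $i,k$.

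A scheme **certifies radius $r$ at confidence $p_A\in(1/2,1)$** if, for every base classifier and all clouds $x,x'$ in the unit ball,

$$
q(y_A|x)\ge p_A\ \text{ and }\ d_s(x,x')\le r\quad\Longrightarrow\quad g(x')=y_A.
$$

More generally, suppose that

$$
q(y_A|x)\ge p_A>p_B\ge\max_{y\ne y_A}q(y|x). \tag{2}
$$

Our certificates use the margin $\Delta(p_A,p_B)=\arcsin\sqrt{p_A}-\arcsin\sqrt{p_B}$, which is at least $p_A-p_B$. As usual, Monte Carlo confidence bounds supply $p_A$ and $p_B$.

## 3. Multiscale Warp Smoothing for Point Cloud Models

In this section, we define the noise and state its two general certificates.

### 3.1 Multiscale Warp Smoothed Classifier

Let $\beta$ be the centred quintic B-spline, the sixfold convolution of $\mathbf 1_{[-1/2,1/2]}$. Put

$$
b_1(t)=\tfrac32\beta(t)-\tfrac14\beta(t-1)-\tfrac14\beta(t+1),\qquad b(p)=b_1(p_1)b_1(p_2)b_1(p_3).
$$

The function $b$ is $C^4$ and vanishes outside $(-4,4)^3$.

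**Definition 1 (MWS).** Fix $L\ge2$, scales $h_j=L^{-j}$, and positive strengths with $\sum_{j\ge1}\varepsilon_j\le1/2$. Layer $j\ge1$ is the map $\xi_j=\mathrm{id}+u_j$, where

$$
u_j(p)=\frac{\varepsilon_jh_j}{C_b}\sum_{m\in\mathbb Z^3}\zeta_{j,m}\,b(p/h_j-m).
$$

The coordinates of all the vectors $\zeta_{j,m}$ are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. The absolute constant $C_b$ is chosen so that

$$
h_j^k\|D^ku_j\|_\infty\le\varepsilon_jh_j\qquad(0\le k\le4). \tag{3}
$$

The warp is the uniform limit $\xi=\lim_J\xi_J\circ\dots\circ\xi_1$.

The **unrounded** scheme outputs $\xi(x)$. The **rounded** scheme draws an independent, uniformly shifted grid of cubes of side $\sigma/2$. It replaces each $\xi(x_i)$ by the centre of its cube. We call the planes of this grid *walls*.

### 3.2 Certifying All Smooth Deformations

**Theorem 1.** *Let $2<s<3$ and $0<\sigma<1/2$. There are parameters $L,(\varepsilon_j)$, depending only on $s$ and $\sigma$, for which the rounded scheme has displacement at most $\sigma$ and satisfies*

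$$
\Big|\arcsin\sqrt{q(y|x')}-\arcsin\sqrt{q(y|x)}\Big|\le\frac{C_s}{\sigma}\,d_s(x,x'). \tag{4}
$$

*This holds for every $N$, every base classifier, every label $y$, every $x$ in the ball of radius $2$, and every $x'$. The constant $C_s$ depends only on $s$.*

*In particular, let clouds $x^1,\dots,x^M$ in that ball satisfy (2) with bounds $p_A^{(j)},p_B^{(j)}$. If*

$$
\Delta(p_A^{(j)},p_B^{(j)})>2C_s\,r/\sigma\quad\text{for all }j,
$$

*then $g(x')=y_A$ whenever $\min_jd_s(x^j,x')\le r$.*

With $M=1$, one estimate certifies a radius of order $\sigma\Delta$. The order $\sigma$ is optimal, because a translation by more than $2\sigma$ makes the two output laws disjoint.

We sketch the proof here and give it in Appendices A and B.1. The part of an attack at scale $h$ has amplitude $h^s$. A layer of amplitude about $h$ hides it at a Fisher information cost of $h^{2s-2}$ per coefficient. The layer does not commute with the attack, but the resulting error is small enough to pass to the next layer. There are $h^{-3}$ coefficients. After rounding, only about $h^{-2}$ of them, those near a wall, can affect the output. The total cost is thus comparable to $\sum_jh_j^{2s-4}$, which is finite for $s>2$.

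**Remark.** Finitely many layers suffice. The proof also gives (4) if we stop at a layer $J$ with $Nh_J^{2s-2}\le1$ and, before rounding, add independent noise $h_J\zeta_i$ to each point. This adds at most $\sqrt3h_J$ to the displacement. We can take $J=O(\log(N/\sigma))$, and each layer reads at most $8^3$ coefficient vectors per point.

### 3.3 Shape-Preserving Smoothing

Rounding merges nearby points. The unrounded scheme preserves shape at every scale, but needs smoother attacks. Define

$$
\Lambda_s(N)=\begin{cases}1,&5/2<s<3,\\ (\log 2N)^{3/2},&s=5/2,\\ N^{(5-2s)/6},&1<s<5/2.\end{cases}
$$

**Theorem 2.** *Let $1<s<3$ and $0<\sigma<1/2$. For suitable parameters, the unrounded scheme has displacement and strain at most $\sigma$. It satisfies the conclusions of Theorem 1 with $C_s$ replaced by $C_s\Lambda_s(N)$. For $s>5/2$, the parameters do not depend on $N$.*

The proof is in Appendix B.2. For every $s>1$, the factor $\Lambda_s(N)$ is of smaller order than $\sqrt N$.

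## 4. Certifying Point Cloud Models against Specific Transformations

We now return to the transformations of TPC. Throughout this section, $x$ lies in the unit ball and $\chi$ is a fixed smooth cutoff equal to $1$ on that ball.

### 4.1 General Rotation

Suppose two rotations $U,U_j$ differ by a rotation of angle at most $\omega$. The field $v(p)=\chi(p)(UU_j^{-1}-I)p$ shows that $d_s(U_jx,Ux)\le C\omega$. By Theorem 1, a grid of angular mesh $\omega$ is sufficient as soon as

$$
\sigma\,\Delta(p_A^{(j)},p_B^{(j)})>C_s'\,\omega\quad\text{for all }j.
$$

This is the counterpart of (1) without the factor $\|x\|_2$. Rotation noise gives an explicit constant, by the standard differential method for composable transformations.

**Theorem 3.** *Let $0<\rho\le\pi$. Smooth by a random rotation with uniform axis and an independent angle of density $\frac2\rho\sin^2(\pi\theta/\rho)$ on $[0,\rho]$. If (2) holds, then $g(Ux)=y_A$ for every rotation $U$ of angle less than*

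$$
\frac{\sqrt3\,\rho}{\sqrt{4\pi^2-\rho^2}}\;\Delta(p_A,p_B).
$$

*If this rotation is followed by the noise of Theorem 1 or 2, both certificates hold for the resulting classifier.*

For example, $\rho=45^\circ$, $p_A=0.99$ and $p_B=0.01$ certify $17^\circ$ about every axis, for every $N$. The proof is in Appendix B.3.

### 4.2 Tapering, Twisting and Their Compositions

Write a point as $(a,z)\in\mathbb C\times[-1,1]$. Twist ∘ taper ∘ rotation along the $z$-axis is the map

$$
(a,z)\mapsto\big(a(1+\alpha z)e^{i(\theta+\varphi z)},\,z\big).
$$

Tapers are not closed under composition, but their logarithms lie in a linear space on which we can smooth.

**Theorem 4.** *Let $G',G'',G_1,G_2,\dots$ be independent standard Gaussians shared by all points. Smooth by multiplying $a$ by*

$$
\exp\Big(\sigma_1\sum_{k\ge1}G_k\frac{z^k}k+i(\sigma_2G'+\sigma_3G''z)\Big).
$$

*If (2) holds, the prediction is unchanged for all $\theta,\varphi$ and $|\alpha|<1$ with*

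$$
\sqrt{\frac{\alpha^2}{\sigma_1^2(1-\alpha^2)}+\frac{\theta^2}{\sigma_2^2}+\frac{\varphi^2}{\sigma_3^2}}<\frac12\big(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\big).
$$

The proof is in Appendix B.4.

### 4.3 Linear and Other Smooth Transformations

Let $\phi(p,z)$ be any jointly $C^4$ family with $\phi(p,0)=p$. For $|z|\le1$, the field $\chi\cdot(\phi(\cdot,z)-\mathrm{id})$ gives $d_s(x,\phi(x,z))\le C_\phi|z|$. The single classifier of Theorem 1 therefore certifies linear maps, shears, bends and their finite compositions simultaneously. Each has a parameter radius independent of $N$.

## 5. Limits of Certification

The next theorem applies to every smoothing scheme, including those that depend on $x$ and $N$.

**Theorem 5.** *Fix $p_A\in(1/2,1)$ and put $\lambda=\log\frac1{1-p_A}$. Let $N$ be sufficiently large in terms of $p_A$. Suppose a scheme certifies radius $r$ at confidence $p_A$.*

*(a) If $1<s<2$ and the displacement is at most $\sigma<1/2$, then*
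$$r\le C_s\sqrt\lambda\,(\log N)^{s-2}.$$

*(b) If $1<s<5/2$ and the strain is at most $\sigma\le1/8$, then*
$$r\le C_s\sqrt\lambda\,\sigma N^{(2s-5)/6}.$$

Part (a) shows that the threshold in Theorem 1 is sharp. Part (b) matches Theorem 2 up to a constant at fixed confidence.

For (a), we fill the ball with about $n^2$ thin columns, where $n\asymp\log N$. In each column, the attacker has three smooth moves. Any sequence of $n$ moves with no immediate repetition carries some point along the whole column. Bounded noise must therefore reveal information about every column, and these leaks add up. Appendix C gives the proofs.

## 6. Conclusion

Smoothness above $2$ lets one smoothed classifier certify all deformations with a radius independent of the number of points. Below $2$, no smoothing with bounded displacement can do so. For noise with small strain, the threshold is $5/2$.

We leave open the two endpoint cases and the exact decay rate in Theorem 5(a). Our certificates hold for all base classifiers, and so does the notion of certification in the lower bounds. We do not claim those bounds for certificates that exploit permutation invariance.

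## A. Generic Bound for Multiscale Warps

In the appendices, $C$ denotes a constant depending at most on $s$. The constants $C_0,C_1,C_2$ are absolute, and in particular do not depend on $L$.

For a $C^3$ field $w$, define

$$
|w|_\ell=\max_{0\le k\le3}\ell^k\|D^kw\|_\infty.
$$

This is nondecreasing in $\ell$. Treating distances above and below $\ell$ separately in the Hölder quotient gives

$$
\|w\|_s\le2\ell^{-s}|w|_\ell\qquad(0<\ell\le1). \tag{5}
$$

We also use the identity

$$
\cos\big(\arcsin\sqrt a-\arcsin\sqrt{a'}\big)=\sqrt{aa'}+\sqrt{(1-a)(1-a')}. \tag{6}
$$

Its right side is concave in $(a,a')$. Hence a bound on $|\arcsin\sqrt a-\arcsin\sqrt{a'}|$ survives averaging over pairs $(a,a')$.

### A.1 Absorbing One Scale of an Attack

For $j\ge0$, define $\Pi_jw(p)=\sum_mw(h_jm)\,b(p/h_j-m)$.

**Lemma A.1.**

*(a) For $j\ge1$, we have $|w-\Pi_jw|_{h_j}\le C_0L^{-3}|w|_{h_{j-1}}$.*

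*(b) Every $v$ with $\|v\|_s<\infty$ is a uniformly convergent sum $\sum_{i\ge0}w_i$ with $|w_i|_{h_i}\le C_0L^s\|v\|_sh_i^s$.*

*Proof.* The sums $\sum_mm^k\beta(t-m)$ equal $1$, $t$ and $t^2+\frac12$ for $k=0,1,2$. The second difference in $b_1$ removes the term $\frac12$. So $\Pi_j$ reproduces polynomials of degree at most $2$. By the support of $b$, there is an absolute constant $c_0$ with

$$
h_j^k\|D^k\Pi_jw(p)\|\le c_0\sup_{|p'-p|\le7h_j}|w(p')|\qquad(k\le3). \tag{7}
$$

For (a), fix $p$ and subtract from $w$ its quadratic Taylor polynomial at $p$. The remainder has vanishing derivatives of order at most $2$ at $p$, and has third derivative $D^3w$. On the ball in (7), it is at most $(7h_j)^3\|D^3w\|_\infty$. Thus $|w-\Pi_jw|_{h_j}\le C_0h_j^3\|D^3w\|_\infty$, which gives (a).

For (b), take $w_0=\Pi_0v$ and $w_i=\Pi_iv-\Pi_{i-1}v$. Inequality (7) bounds $w_0$ directly. For $i\ge1$, subtract the Taylor polynomial of $v$ of degree $\lceil s\rceil-1$ at $p$. This does not change $w_i$, and the remainder is at most $\|v\|_s|p'-p|^s$. Applying (7) at scales $h_i$ and $h_{i-1}$ gives the bound. Finally, $\Pi_iv\to v$ uniformly. ∎

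**Lemma A.2.** *Each $\xi_j$ is a $C^4$ diffeomorphism. For $\ell\le h_j$,*

$$
|Du_j\,w|_\ell\le8\varepsilon_j|w|_\ell,\qquad |w\circ\xi_j^{-1}|_\ell\le(1+C_0\varepsilon_j)|w|_\ell.
$$

*Proof.* Rescale space so that $\ell=1$. By (3), $\|D^ku_j\|_\infty\le\varepsilon_j\le1/2$ for $1\le k\le4$. This gives invertibility, and Leibniz's rule gives the first bound.

The first derivative of $\xi_j^{-1}$ has norm at most $1+2\varepsilon_j$. Differentiating $\xi_j\circ\xi_j^{-1}=\mathrm{id}$ bounds its second and third derivatives by an absolute multiple of $\varepsilon_j$. The chain rule now gives the second bound. ∎

Let $\mathcal V_j(B)$ be the set of fields $v=\sum_{i\ge j}w_i$ with

$$
|w_j|_{h_j}\le2Bh_j^s,\qquad |w_i|_{h_i}\le Bh_i^s\quad(i>j).
$$

We call $w_j$ the *leading piece* of $v$.

**Lemma A.3.** *There are $L\ge2$ and $\varepsilon_*\in(0,1/2]$, depending only on $s$, with the following property. Let $\varepsilon_j\le\varepsilon_*$, and let $v\in\mathcal V_{j-1}(B)$ have leading piece $w$. For every realization of layer $j$,*

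$$
D\xi_j\,v=\Pi_jw+v'\circ\xi_j\qquad\text{with}\qquad v'\in\mathcal V_j\big((1+C_1\varepsilon_j)B\big).
$$

*Proof.* The identity holds with $v'=e+\sum_{i\ge j}w_i'$, where

$$
w_i'=(w_i+Du_j\,w_i)\circ\xi_j^{-1},\qquad e=(w-\Pi_jw+Du_j\,w)\circ\xi_j^{-1}.
$$

Lemma A.2 gives $|w_i'|_{h_i}\le(1+C_1\varepsilon_j)Bh_i^s$. Lemmas A.1(a) and A.2 give

$$
|e|_{h_j}\le C_2(L^{-3}+\varepsilon_j)|w|_{h_{j-1}}\le2C_2(L^{-3}+\varepsilon_*)L^s\,Bh_j^s.
$$

Since $s<3$, we can choose first $L$ and then $\varepsilon_*$ so that $2C_2(L^{-3}+\varepsilon_*)L^s\le1$. Then $e+w_j'$ is an admissible leading piece. ∎

We fix these values of $L$ and $\varepsilon_*$ from now on.

**Lemma A.4.** *If $\|v\|_s\le1/2$ and $0\le t\le1$, then $v_t=v\circ(\mathrm{id}+tv)^{-1}$ satisfies $\|v_t\|_s\le C\|v\|_s$.*

*Proof.* The inverse $\psi=(\mathrm{id}+tv)^{-1}$ exists and is $2$-Lipschitz. We have $Dv_t=E(Dv\circ\psi)$, where $E(M)=M(I+tM)^{-1}$. The map $E$ vanishes at $0$, and its first two derivatives are bounded on $\|M\|\le1/2$, uniformly in $t$. This proves the claim for $s\le2$.

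For $s>2$, we also have

$$
D^2v_t=DE(Dv\circ\psi)\big[(D^2v\circ\psi)\,D\psi\big],\qquad D\psi=(I+tDv\circ\psi)^{-1}.
$$

The factor $D^2v\circ\psi$ has supremum and $(s-2)$-Hölder constant at most $2\|v\|_s$. The other two factors are uniformly bounded and Lipschitz. ∎

### A.2 Main Proposition for Multiscale Warps

**Proposition A.5.** *Suppose $\sum_j\varepsilon_j\le\varepsilon_*$. Set*

$$
n_j=\begin{cases}\min(h_j^{-3},N)&\text{for the unrounded scheme},\\ \min(h_j^{-3},h_j^{-2}/\sigma)&\text{for the rounded scheme},\end{cases}
\qquad
\Gamma^2=1+\sum_{j\ge1}\frac{n_jh_j^{2s-2}}{\varepsilon_j^2}.
$$

*Then (4) holds with $C_s/\sigma$ replaced by $C\Gamma$.*

*Proof.* **Step 1: truncation.** Fix a label $y$ and, in the rounded case, the grid. Let $F$ be $f(y|\cdot)$, composed with rounding where applicable. Choose $J$ with $Nh_J^{2s-2}\le1$, and define

$$
F_J(x)=\mathbb EF(x+h_J\zeta),\qquad F_{j-1}(x)=\mathbb EF_j(\xi_j(x)).
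$$

Here $\zeta$ has $3N$ independent squared-cosine coordinates. Their density is $C^1$ with compact support, so each $F_j$ is $C^1$ with bounded derivative.

The negative logarithmic derivative of the squared-cosine density is $\pi\tan(\pi t/2)$. It has mean $0$ and variance $\pi^2$. Integration by parts and Cauchy–Schwarz therefore give

$$
\big|\mathbb E\langle c,\nabla H(\zeta)\rangle\big|\le\pi|c|\sqrt{\operatorname{Var}H(\zeta)} \tag{8}
$$

for any fixed vector $c$ and any $C^1$ function $H$ of finitely many such coordinates. Differentiating the density gives the same bound for the derivative of $\mathbb EH(\zeta+tc)$ at $t=0$, when $H$ is only bounded and Borel.

**Step 2: the inductive claim.** Fix $B>0$ and put $B_j=B\prod_{i\le j}(1+C_1\varepsilon_i)$, so that $B_j\le CB$. Let $\mathcal X_j$ be the set of clouds in the ball of radius $\frac52+\sum_{i\le j}\varepsilon_ih_i\le3$. We show by downward induction that, for all $x\in\mathcal X_j$ and $v\in\mathcal V_j(B_j)$,

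$$
|DF_j(x)[v(x)]|\le I_j\sqrt{F_j(x)(1-F_j(x))}, \tag{9}
$$

where

$$
I_j^2=CB^2\Big(1+\sum_{j<i\le J}\frac{n_ih_i^{2s-2}}{\varepsilon_i^2}\Big).
$$

For $j=J$, we have $|v(x)|\le3\sqrt NB_Jh_J^s$. Apply Step 1 with $c=v(x)/h_J$, and use that a $[0,1]$-valued variable of mean $a$ has variance at most $a(1-a)$. This gives (9).

Now assume (9) at level $j$. Take $x\in\mathcal X_{j-1}$ and $v\in\mathcal V_{j-1}(B_{j-1})$ with leading piece $w$. Write $X=\xi_j(x)\in\mathcal X_j$. Lemma A.3 gives

$$
DF_{j-1}(x)[v(x)]=\mathbb E\,DF_j(X)[(\Pi_jw)(x)]+\mathbb E\,DF_j(X)[v'(X)]. \tag{10}
$$

By (9) and Jensen's inequality, the second term has absolute value at most $I_j\sqrt{\mathbb E[F_j(X)(1-F_j(X))]}$.

**Step 3: counting the relevant coefficients.** In the unrounded case, call every point *active*. In the rounded case, call $x_i$ active if it lies within $4h_j$ of a wall.

If $x_i$ is inactive, then $X_i$ is more than $3h_j$ from every wall. All later noise moves it by less than $3h_j$. Its final cube is therefore determined, and remains the same after a small change in $X_i$. The other points evolve without reference to $X_i$. Hence the $i$-th block of $DF_j(X)$ vanishes.

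Let $\mathcal M$ be the set of $m$ with $b(x_i/h_j-m)\ne0$ for some active $x_i$. This set depends on $x$ but not on layer $j$. We have $|\mathcal M|\le8^3N$. Also $|\mathcal M|\le Ch_j^{-3}$, since the cloud lies in the ball of radius $3$.

In the rounded case, each $h_jm$ with $m\in\mathcal M$ lies in $[-7,7]^3$ and within $8h_j$ of a wall. There are at most $C/\sigma$ relevant walls, and each accounts for at most $Ch_j^{-2}$ indices. So $|\mathcal M|\le Cn_j$ in both cases.

**Step 4: closing the induction.** In the first term of (10), we may restrict the sum defining $\Pi_jw$ to $m\in\mathcal M$. That term is then the expected derivative of $F_j(X)$ with respect to the coefficients $\zeta_{j,m}$, in the fixed direction

$$
c_m=\frac{C_b\,w(h_jm)}{\varepsilon_jh_j}\,\mathbf 1_{m\in\mathcal M}.
$$

Since $\|w\|_\infty\le2B_{j-1}L^sh_j^s$, inequality (8) bounds the term by

$$
T_j\sqrt{\operatorname{Var}F_j(X)},\qquad T_j=CB\sqrt{n_j}\,h_j^{s-1}/\varepsilon_j.
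$$

Moreover,

$$
\operatorname{Var}F_j(X)+\mathbb E[F_j(X)(1-F_j(X))]=F_{j-1}(x)(1-F_{j-1}(x)).
$$

Cauchy–Schwarz in (10) now gives (9) at level $j-1$, with $I_{j-1}^2=I_j^2+T_j^2$. The constant in $T_j$ does not depend on $j$, so the induction closes.

**Step 5: finite attacks.** Let $x'=x+v(x)$, with $x$ in the ball of radius $2$. If $\|v\|_s>1/2$, the bound $C\Gamma\|v\|_s$ is trivial for $C\ge\pi$.

Otherwise, the path $x(t)=x+tv(x)$ stays in $\mathcal X_0$ and has velocity $v_t(x(t))$. By Lemmas A.4 and A.1(b), $v_t\in\mathcal V_0(C\|v\|_s)$. By (9), the function $\arcsin\sqrt{F_0(x(t))}$ has derivative at most $C\Gamma\|v\|_s$ in absolute value wherever $0<F_0(x(t))<1$. It is continuous, so it is Lipschitz with that constant. Taking the infimum over $v$ proves the bound for $F_0$. By (6), the bound survives averaging over the grid.

**Step 6: the limit.** As $J\to\infty$, the noisy points before rounding converge to $\xi(x_i)$ and $\xi(x_i')$. In the rounded case, the independent grid shift ensures that almost surely none of these limits lies on a wall. The rounded outputs are then eventually equal to their limits, and the scores converge.

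In the unrounded case, the scores converge for continuous $F$. Every Borel $[0,1]$-valued $F$ is a limit of continuous $[0,1]$-valued functions in $L^1(\mathcal S(x)+\mathcal S(x'))$. So the bound holds for Borel $F$ too. ∎

## B. Proofs of the Certificates

### B.1 Proof of Theorem 1: Certifying All Smooth Deformations

Choose $c=c(s)$ with $c\sum_{j\ge1}h_j^{(s-2)/2}=\varepsilon_*$, and set

$$
\varepsilon_j=c\min(1,\sigma/h_j)\,h_j^{(s-2)/2}.
$$

Then $\sum_j\varepsilon_j\le\varepsilon_*$ and $\sum_j\varepsilon_jh_j\le\sigma/2$. Rounding moves a point by at most $\sqrt3\sigma/4$, so the displacement is at most $\sigma$. Using both bounds on $n_j$,

$$
\frac{n_jh_j^{2s-2}}{\varepsilon_j^2}\le c^{-2}n_jh_j^s\Big(1+\frac{h_j^2}{\sigma^2}\Big)\le c^{-2}\Big(\frac{h_j^{s-2}}\sigma+\frac{h_j^{s-1}}{\sigma^2}\Big).
$$

Since $s>2$, summing gives $\Gamma\le C/\sigma$. Proposition A.5 proves (4).

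If $d_s(x^j,x')\le r$, then for every $y\ne y_A$,

$$
\arcsin\sqrt{q(y_A|x')}-\arcsin\sqrt{q(y|x')}\ge\Delta(p_A^{(j)},p_B^{(j)})-2C_sr/\sigma>0.
$$

Hence $g(x')=y_A$. ∎

### B.2 Proof of Theorem 2: Certifying with Small Strain

Put $\gamma_j=\min(h_j^{-3},N)h_j^{2s-2}$ if $s\le5/2$, and $\gamma_j=h_j^{2s-5}$ otherwise. Let

$$
Z=\sum_{j\ge1}\gamma_j^{1/3},\qquad \varepsilon_j=\varepsilon_*\sigma\gamma_j^{1/3}/Z.
$$

Then $\sum_j\varepsilon_j=\varepsilon_*\sigma\le\sigma/2$, which bounds the displacement. The Lipschitz constant of $\xi-\mathrm{id}$ is at most $\prod_j(1+\varepsilon_j)-1\le\sigma$, which bounds the strain. Also, $\Gamma^2\le1+Z^3/(\varepsilon_*\sigma)^2$.

For $s>5/2$, the sum $Z$ is a constant. For $s\le5/2$, split the sum at $h_j=N^{-1/3}$.

- If $s<5/2$, both parts are geometric, with largest term at most $N^{(5-2s)/9}$.
- If $s=5/2$, the coarse part has $O(\log2N)$ terms equal to $1$, and the fine part is bounded.

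In every case $Z^{3/2}\le C\Lambda_s(N)$. Apply Proposition A.5 and conclude as in B.1. ∎

### B.3 Proof of Theorem 3: Certifying General Rotation

Under Haar probability measure on $SO(3)$, the axis is uniform and the angle $\theta$ has density $\frac2\pi\sin^2(\theta/2)$. With $\nu=\pi/\rho$, the noise therefore has density $W^2$, where

$$
W(Q)=\sqrt\nu\;\frac{\sin\nu\theta}{\sin(\theta/2)}\,\mathbf 1_{\theta\le\rho}.
$$

This function is Lipschitz. Let $U_t$ be the rotation by $t$ about a unit vector $a$. Then

$$
q(y|U_tx)=\int f(y|Qx)\,W_t(Q)^2\,dQ,\qquad W_t(Q)=W(QU_t^{-1}).
$$

Suppose $Q$ has axis $k$. Differentiating $\operatorname{tr}=1+2\cos\theta$ shows that the angle of $QU_t^{-1}$ has derivative $-\langle k,a\rangle$ at $t=0$. The mean square of this derivative is $1/3$. By invariance of Haar measure, the curve $W_t$ in the unit sphere of $L^2$ has constant squared speed

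$$
\frac13\cdot\frac2\rho\int_0^\rho\Big(\nu\cos\nu\theta-\tfrac12\sin\nu\theta\,\cot\tfrac\theta2\Big)^2d\theta=\frac13\Big(\nu^2-\frac14\Big).
$$

To evaluate the integral, we integrated the cross term by parts and used $\cot^2-\csc^2=-1$.

Apply (6) to the scores at $x$ and $U_tx$. By Cauchy–Schwarz, its right side is at least $\langle W_0,W_t\rangle$. So the arcsine of the root of each score changes by at most the length of the curve, which is $t\sqrt{(\nu^2-1/4)/3}$. The prediction is unchanged when twice this length is less than $\Delta$. This is the stated bound.

Any later noise can be included in the base classifier, so the rotation certificate persists. Finally, $d_s(Qx,Qx')=d_s(x,x')$ for every rotation $Q$. By (6), the certificates of Theorems 1 and 2 survive averaging over $Q$. ∎

### B.4 Proof of Theorem 4: Certifying Twist ∘ Taper ∘ Rotation

The noise series converges almost surely at each of the $N$ heights, since $\sum k^{-2}<\infty$. Neither the attack nor the noise changes $z$, and

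$$
\log(1+\alpha z)=\sum_{k\ge1}(-1)^{k+1}\alpha^k\frac{z^k}k.
$$

Smoothing the attacked cloud is therefore the same as smoothing $x$ after a shift of the Gaussians. The shift is $(-1)^{k+1}\alpha^k/\sigma_1$ for $G_k$, $\theta/\sigma_2$ for $G'$, and $\varphi/\sigma_3$ for $G''$. Its $\ell_2$ norm $\mu$ is the left side of the stated condition.

By the Cameron–Martin formula, the likelihood ratio is $\exp(\mu G-\mu^2/2)$ for a standard Gaussian $G$. As in Cohen et al. (2019), the Neyman–Pearson lemma bounds the attacked score of $y_A$ below by $\Phi(\Phi^{-1}(p_A)-\mu)$. It bounds every other score above by $\Phi(\Phi^{-1}(p_B)+\mu)$. ∎

## C. Proofs of the Lower Bounds

### C.1 Generic Obstruction for Product Graphs

**Lemma C.1.** *Let $H$ be a finite graph with vertex set $V$ and maximum degree at most $3$. Let $x(\omega)$, for $\omega\in V^m$, be clouds in the unit ball. Suppose a scheme certifies radius $r$ at confidence $p_A$, and that the following hold.*

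1. *We have $d_s(x(\omega),x(\omega'))\le r$ whenever $\omega_c$ and $\omega_c'$ are equal or adjacent for every $c$.*
2. *Each output $Y$ determines sets $A_1(Y),\dots,A_m(Y)\subseteq V$, with $\omega\in\prod_cA_c(Y)$ almost surely under $\mathcal S(x(\omega))$.*
3. *Every subset $S$ of every $A_c(Y)$ has at least $\kappa|S|$ edges leaving it.*

*Then $\kappa^2m\le36\lambda$.*

*Proof.* Let $\mu=\sum_\omega\mathcal S(x(\omega))$. Let $\psi_Y(\omega)$ be the square root of the density of $\mathcal S(x(\omega))$ with respect to $\mu$. For every pair in condition 1,

$$
\int\psi_Y(\omega)\psi_Y(\omega')\,d\mu(Y)\ge1-p_A. \tag{11}
$$

Indeed, put $E=\{Y:\psi_Y(\omega)\ge\psi_Y(\omega')\}$. The integral is at least $\mathcal S(x(\omega))(E^c)+\mathcal S(x(\omega'))(E)$. Suppose it were below $1-p_A$, and take the binary classifier that predicts $y_A$ exactly on $E$. Its score would exceed $p_A$ at $x(\omega)$ and be below $1/2$ at $x(\omega')$, contradicting certification.

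Next we use the usual proof of Cheeger's inequality. Let $\psi\ge0$ be supported in some $A_c(Y)$, and write $\mathcal E(\psi)=\sum_{\{a,a'\}}(\psi_a-\psi_{a'})^2$, summed over edges. Condition 3, applied to the level sets of $\psi^2$, gives

$$
\kappa\|\psi\|^2\le\sum_{\{a,a'\}}|\psi_a^2-\psi_{a'}^2|\le\sqrt{6\,\mathcal E(\psi)}\;\|\psi\|.
$$

Let $P$ be the identity minus one sixth of the graph Laplacian. It is symmetric and stochastic, and

$$
\langle\psi,P\psi\rangle=\|\psi\|^2-\mathcal E(\psi)/6\le(1-\kappa^2/36)\|\psi\|^2.
$$

Since $P$ has nonnegative entries, its restriction to $A_c(Y)$ has norm at most $1-\kappa^2/36$.

By condition 2, $\psi_Y$ is supported in $\prod_cA_c(Y)$ for almost every $Y$. Norms multiply under tensor products. Combining this with (11),

$$
(1-p_A)|V|^m\le\int\langle\psi_Y,P^{\otimes m}\psi_Y\rangle\,d\mu\le e^{-\kappa^2m/36}\int\|\psi_Y\|^2d\mu=e^{-\kappa^2m/36}|V|^m.
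$$

Taking logarithms finishes the proof. ∎

In both constructions below, unused points are placed at $(0,0,1)$, where all the attack fields vanish.

### C.2 Proof of Theorem 5(a): Bounded Displacement

**Step 1: sites in a column.** Fix $n\ge3$. Consider all words $w=w_1\dots w_n$ over $\{1,2,3\}$ in which adjacent letters differ. Put $w_i=0$ outside $1\le i\le n$. For $0\le k\le n$, define the site

$$
P(w,k)=\Big(\sum_{i\ge1}w_{k+i}5^{-i},\ \sum_{i\ge1}w_{k+1-i}5^{-i},\ k\Big).
$$

By uniqueness of the digit expansions, these $N_0=3\cdot2^{n-1}(n+1)$ sites are distinct.

For each letter $a$, let $\tau_a$ exchange $P(w,k-1)$ and $P(w,k)$ whenever $w_k=a$. These transpositions are disjoint, because adjacent letters differ. So $\tau_1,\tau_2,\tau_3$ are distinct nontrivial involutions. Applying $\tau_{w_1},\dots,\tau_{w_n}$ in order carries $P(w,0)$ to $P(w,n)$.

**Step 2: realizing the involutions smoothly.** For $a\in\{1,2,3\}$, let $I_a=[a/5,\,a/5+3/20]$, and define six disjoint rectangles

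$$
R_a=I_a\times[0,\tfrac34]\times\{0\},\qquad R_a'=[0,\tfrac34]\times I_a\times\{1\}.
$$

The affine map $T_a(p)=(5p_1-a,\,(p_2+a)/5,\,p_3+1)$ sends $R_a$ onto $R_a'$. After a vertical translation by $1-k$, the sites $P(w,k-1)$ and $P(w,k)$ lie in $R_{w_k}$ and $R_{w_k}'$ respectively. The map $T_{w_k}$ sends the first to the second.

There is a smooth isotopy $\Theta_t^a$, starting at the identity and compactly supported in $\Omega=(-1,2)^2\times(-\frac12,\frac32)$, whose final map equals:

- $T_a$ on $R_a$;
- $T_a^{-1}$ on $R_a'$;
- the identity on the other four rectangles.

To construct it, first shrink all six rectangles towards their centres. Apply $\operatorname{diag}(5^t,5^{-t},1)$ to the small copy of $R_a$ about its centre, and the inverse to the small copy of $R_a'$. Exchange these two centres along paths in $\Omega$ that keep all six centres distinct. Then undo the shrinking.

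With enough shrinking, the rectangles stay disjoint and inside $\Omega$. Each moves by affine maps, smoothly in time after reparametrization. Multiply their affine velocity fields by cutoffs with disjoint supports in $\Omega$, and take the flow of the sum. By smoothness and compact support,

$$
|\Theta^a_{t'}\circ(\Theta^a_t)^{-1}-\mathrm{id}|_1\le C|t'-t|.
$$

Now run the translates of $\Theta^a$ by $(0,0,k-1)$ simultaneously for all odd $k\in[1,n]$, and then for all even $k$. The supports in each phase are disjoint. The resulting isotopy realizes $\tau_a$ on the sites and is supported in the column $(-1,2)^2\times(-\frac12,n+\frac12)$.

Divide it into $K$ equal steps, with $K$ even. Every step, forwards or backwards, has the form $\mathrm{id}+v$ with $|v|_1\le C/K$. The constant does not depend on $n$.

**Step 3: the graph and the clouds.** Take as vertices all bijections $\pi$ from $N_0$ point indices to the sites. Join $\pi$ to $\tau_a\circ\pi$ by an edge labelled $a$. This graph is $3$-regular. Subdivide each edge into $K$ edges to obtain $H$, and call the original vertices *branch vertices*. Orient each original edge, and assign to its new vertices the intermediate configurations of the isotopy from Step 2.

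Scale the column by $\ell=1/n$. Place $m=\lfloor n/3\rfloor^2$ disjoint copies over $[-\frac12,\frac12]^2$, centred at height $0$. They lie in the unit ball. A state $\omega\in V^m$ specifies a configuration in each column, and hence a cloud $x(\omega)$. Choose $n$ maximal with $mN_0\le N$, so that $n\asymp\log N$.

Simultaneous steps in the columns give a field with $|v|_\ell\le C\ell/K$. By (5), $\|v\|_s\le C_*n^{s-1}/K$ for a constant $C_*$. Condition 1 of Lemma C.1 therefore holds with

$$
K=2\lceil C_*n^{s-1}/r\rceil.
$$

**Step 4: each output confines the state to a forest.** Let $A_c(Y)$ consist of the vertices whose configuration in column $c$ is within $\sigma$ of $Y$ at every index of that column. Condition 2 follows from the displacement bound.

Suppose $A_c(Y)$ contained a cycle. Start at a branch vertex of the cycle and travel around it repeatedly. Successive original edges have different labels, so the first $n$ labels form an admissible word $w$. The point initially at $P(w,0)$ then reaches $P(w,n)$, at distance at least $n\ell=1$. Both positions are within $\sigma<1/2$ of the same output point, which is impossible. So $A_c(Y)$ induces a forest.

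Let $S\subseteq A_c(Y)$ have $t$ components and $t'$ branch vertices. The number of edges leaving $S$ is

$$
(2|S|+t')-2(|S|-t)=t'+2t.
$$

A component without a branch vertex has fewer than $K$ vertices. Every other vertex of $S$ lies on a subdivided edge incident to a branch vertex of $S$. Hence $|S|\le3Kt'+Kt$, and condition 3 holds with $\kappa=1/(3K)$.

**Step 5: conclusion.** Lemma C.1 gives $m\le324K^2\lambda$. For large $N$, this rules out $K=2$. Therefore $K\le4C_*n^{s-1}/r$. Since $m\asymp n^2$, we obtain $r\le C\sqrt\lambda\,n^{s-2}$. Finally, $n\asymp\log N$. ∎

### C.3 Proof of Theorem 5(b): Bounded Strain

Put $n=\lfloor(N/2)^{1/3}\rfloor$ and $\ell=1/n$. Divide $[-\frac12,\frac12]^3$ into $m=n^3$ cubes of side $\ell$. Let $H$ be the path on $\{0,\dots,K\}$. In a cube with centre $o$ and state $k$, place two points at

$$
o-\tfrac\ell4e_1\qquad\text{and}\qquad o+\tfrac{2\sigma\ell k}Ke_1.
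$$

Their distance is $\frac\ell4(1+8\sigma k/K)$.

A step of $H$ is realized by a bump field supported within $\ell/8$ of the second point. This support stays in the cube and avoids the first point. By (5), simultaneous steps in all cubes have $\|v\|_s\le C_*\sigma n^{s-1}/K$. Condition 1 of Lemma C.1 holds with $K=\lceil C_*\sigma n^{s-1}/r\rceil$.

Let $A_c(Y)$ contain the states whose distance, multiplied by some factor in $[1-\sigma,1+\sigma]$, equals the output distance of pair $c$. Condition 2 follows from the strain bound.

Since $(1-\sigma)(1+8\sigma)>1+\sigma$, this set cannot contain both $0$ and $K$. Each nonempty subset therefore has at most $K$ vertices and at least one edge leaving it. Condition 3 holds with $\kappa=1/K$.

Lemma C.1 gives $n^3\le36K^2\lambda$. For large $N$, this rules out $K=1$, so $K\le2C_*\sigma n^{s-1}/r$. Hence

$$
r\le C\sqrt\lambda\,\sigma\,n^{s-5/2}\le C\sqrt\lambda\,\sigma N^{(2s-5)/6}.\qquad∎
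$$
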